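\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand*{\transp}{\mathsf{T}}
\newcommand*{\A}{\mathcal{A}}
\newcommand*{\B}{\mathcal{B}}
\newcommand*{\NN}{\mathbb{N}}
\newcommand*{\C}{\mathbb{C}}
\newcommand*{\sgn}{\mathrm{sgn}}
\newcommand*{\End}{\mathrm{End}}
\newcommand*{\Up}{\mathbf{U}}
\newcommand*{\Down}{\mathbf{D}}
\newcommand*{\bl}{{\boldsymbol{\lambda}}}
\newcommand*{\stensor}[2]{\ensuremath{\mathrm{Sym}^{#2}(#1)}}
\newcommand*{\mat}[2]{\ensuremath{{#2}^{#1\times#1}}}
\newcommand*{\sst}[2]{\ensuremath{\mathcal{T}_{#1,#2}}}

\title{Block diagonalization for algebras associated with block codes: a proof by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\B$ be a matrix $\ast$-algebra and let $\stensor{\B}{n}$ be the algebra of symmetric tensors in $\B^{\otimes n}$. Gijswijt showed how to turn a block diagonalization of $\B$ into one of $\stensor{\B}{n}$, explicitly and in polynomial time. We give a short, self-contained proof of this theorem that assumes no representation theory. Two triangularity arguments and a count of tableaux show that the map is an isomorphism, and its entries are read off from a single product of determinants.
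\end{abstract}

\section{Introduction}
By a matrix $\ast$-algebra we mean a linear space $\B$ of complex square matrices that contains the products and the conjugate transposes of its elements. A \emph{block diagonalization} of $\B$ is a $\ast$-isomorphism
\begin{equation}\label{phi}
\phi:\B\to\bigoplus_{i=1}^m\mat{p_i}{\C},\qquad B\mapsto\bigoplus_{i=1}^m\phi_i(B),
\end{equation}
that is, a linear bijection respecting both operations. The positive semidefinite elements of $\B$ are the matrices $B^\ast B$ with $B\in\B$. Hence $\phi$ turns a semidefinite program over $\B$ into an equivalent one, whose matrices may be far smaller.

In the semidefinite bounds for codes of length $n$, such as those of \cite{Schrijver,GST}, the relevant algebra is $\A=\stensor{\B}{n}$. It consists of the tensors in $\B^{\otimes n}$ fixed by all permutations of the factors. Gijswijt \cite{Gijswijt} constructed an explicit block diagonalization of $\A$ from one of $\B$. The rows of its blocks are indexed by tuples of semistandard tableaux, and it can be computed in polynomial time. It is real if $\phi$ is real, and rational up to scaling by square roots if $\phi$ is rational. In this paper we give a simpler proof of all of this (Theorem~\ref{main}).

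The proof in \cite{Gijswijt} starts from Maschke's theorem and Schur's lemma. It then quotes two substantial results on the symmetric group from \cite{Sagan}: the Specht modules form a complete set of irreducible modules, and semistandard tableaux give bases of the multiplicity spaces. The entries of the blocks are found by factoring basis matrices of $\A$ and translating the factors into differential operators. Litjens, Polak and Schrijver \cite{LPS}, see also \cite{Polak}, have a more direct way to compute the entries, by counting columns of each type, but they quote the same two results. The recent treatments \cite{BP,KZ} are based on Schur--Weyl duality.

Our proof uses none of these results. For $\B=\mat{p}{\C}$ we take the same $\A$-invariant spaces $W_\lambda$ as in \cite{Gijswijt} and show that
\begin{equation}\label{chain}
\dim\A\ \geq\ \sum_\lambda(\dim W_\lambda)^2\ \geq\ \sum_\lambda|\sst{\lambda}{p}|^2\ =\ \dim\A,
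\end{equation}
where $\sst{\lambda}{p}$ is the set of semistandard tableaux of shape $\lambda$. Each inequality comes from a triangular system, and the last step is an elementary count. Equality throughout then yields the two harder facts at once: no block is missing, and the semistandard vectors span $W_\lambda$. So we never decompose the tensor space, and we need no straightening relations. The entries come from one substitution in a product of determinants, and the general case follows by multiplying polynomials.

The ingredients are classical, although we prove everything that enters (\ref{chain}). The algebra $\stensor{\mat{p}{\C}}{n}$ is the Schur algebra and the $W_\lambda$ are its Weyl modules \cite{Green}. Lemma~\ref{count} is a case of Cauchy's identity, or of the Robinson--Schensted--Knuth correspondence \cite{Knuth}, and its proof by up and down operators is that of Gessel and Fomin \cite{Gessel,Fomin}. Lemma~\ref{independent} is the usual leading term argument for products of minors, see for instance \cite{Swan}. Lemma~\ref{onto} is a highest weight argument, and the elements used in it are essentially Green's codeterminants \cite{Codet}. Passing from independence to spanning by counting is a familiar device \cite[Chapter~7]{Fulton}, and a dimension count is used in \cite[Proposition~2]{LPS} to go from $S_n$ to a wreath product. Generating matrix entries by translating a product of principal minors is also familiar, from the theory of $\mathrm{GL}_p$ \cite{Zhelobenko}. What we contribute is the observation that these few facts already prove the whole theorem.

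\section{Preliminaries}
\subsection{Notation}
We write $[k]:=\{1,\ldots,k\}$, and $\NN^s_n$ for the set of vectors of $s$ nonnegative integers with sum $n$. The \emph{weight} $w(a)\in\NN^s_n$ of a word $a\in[s]^n$ lists how often each symbol occurs. We put $x^\nu:=\prod_k x_k^{\nu_k}$, and $f[x^\nu]$ is the coefficient of $x^\nu$ in $f$. Integer vectors are ordered lexicographically, and so are integer matrices, read column after column. Inequalities in this order can be added, and the sum is strict if one of them is.

If $R_1,\ldots,R_s$ is a basis of $\B$, then the orbit sums $R_\nu:=\sum_{w(a)=\nu}R_{a_1}\otimes\cdots\otimes R_{a_n}$, for $\nu\in\NN^s_n$, form a basis of $\stensor{\B}{n}$. So this algebra has dimension $\binom{n+s-1}{n}$, and
\begin{equation}\label{power}
(x_1R_1+\cdots+x_sR_s)^{\otimes n}=\sum_{\nu\in\NN^s_n}x^\nu R_\nu .
\end{equation}
By (\ref{power}), a linear function that vanishes on all powers $B^{\otimes n}$ vanishes on all $R_\nu$. Hence these powers span $\stensor{\B}{n}$.

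\subsection{Counting tableaux}
A \emph{partition} is a sequence $\lambda_1\geq\lambda_2\geq\cdots$ of nonnegative integers with finite sum $|\lambda|$; its nonzero terms are its \emph{parts}. Its diagram has a box $(i,c)$, in row $i$ and column $c$, whenever $1\leq c\leq\lambda_i$. A \emph{tableau} $t$ of shape $\lambda$ puts an entry $t(i,c)\in[p]$ in each box. It is \emph{semistandard} if its rows increase weakly and its columns strictly. The set $\sst{\lambda}{p}$ of semistandard tableaux is empty if $\lambda$ has more than $p$ parts.

\begin{lemma}\label{count}
We have $\sum_{|\lambda|=n}|\sst{\lambda}{p}|^2=\binom{n+p^2-1}{n}$.
\end{lemma}
\begin{proof}
Write $\alpha\prec\lambda$ if $\lambda_1\geq\alpha_1\geq\lambda_2\geq\alpha_2\geq\cdots$, that is, if $\lambda$ arises from $\alpha$ by adding at most one box to each column. Adding the entries $1,\ldots,p$ in turn identifies $\sst{\lambda}{p}$ with the set of chains $\emptyset\prec\cdots\prec\lambda$ of $p$ steps. Define matrices $\Up$ and $\Down$, indexed by all partitions, by $\Up_{\lambda,\alpha}:=z^{|\lambda|-|\alpha|}$ and $\Down_{\alpha,\lambda}:=1$ for $\alpha\prec\lambda$, all other entries being zero. Modulo any power of $z$ their columns have finite support, so they can be multiplied over the formal power series. We claim that
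\begin{equation}\label{commute}
\Down\Up=(1-z)^{-1}\Up\Down .
\end{equation}
Fix $\alpha,\beta$ and put $a_i:=\min(\alpha_i,\beta_i)$ and $b_i:=\max(\alpha_i,\beta_i)$. Then $\kappa\prec\alpha,\beta$ means that $b_{i+1}\leq\kappa_i\leq a_i$ for all $i\geq1$, while $\alpha,\beta\prec\lambda$ means that $\lambda_1\geq b_1$ and $b_{i+1}\leq\lambda_{i+1}\leq a_i$ for all $i\geq 1$. So
\[
\lambda_1=b_1+r,\qquad \lambda_{i+1}=a_i+b_{i+1}-\kappa_i
\]
is a bijection between these $\lambda$ and the pairs $(r,\kappa)$ with $r\geq0$. It satisfies $|\lambda|-|\alpha|=r+|\beta|-|\kappa|$, which proves (\ref{commute}) in position $(\beta,\alpha)$. Applying (\ref{commute}) $p^2$ times gives
\[
\sum_\lambda|\sst{\lambda}{p}|^2z^{|\lambda|}=(\Down^p\Up^p)_{\emptyset,\emptyset}=(1-z)^{-p^2}(\Up^p\Down^p)_{\emptyset,\emptyset}=(1-z)^{-p^2}.
\]
Now take the coefficient of $z^n$.
\end{proof}

\section{The algebra $\stensor{\mat{p}{\C}}{n}$}
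Throughout this section $\A:=\stensor{\mat{p}{\C}}{n}$. It acts on $(\C^p)^{\otimes n}$, whose vectors $v$ have a coordinate $v(a)$ for each word $a\in[p]^n$. With the matrix units $E_{i,j}$ as a basis of $\mat{p}{\C}$, equation (\ref{power}) reads
\begin{equation}\label{AD}
X^{\otimes n}=\sum_D x^DA_D,\qquad X=(x_{i,j}),
\end{equation}
where $D$ runs over the nonnegative integer $p\times p$ matrices with entry sum $n$. The $A_D$ are $0/1$ matrices and form a basis of $\A$. For $\mu\in\NN^p_n$ put $I_\mu:=A_{\mathrm{diag}(\mu)}$. Taking $X$ diagonal in (\ref{AD}) shows that $I_\mu$ is the orthogonal projection that keeps the coordinates at words of weight $\mu$ and sets the others to zero.

\subsection{Block diagonalization of $\stensor{\mat{p}{\C}}{n}$}
Let $\Lambda\subseteq\NN^p_n$ be the set of partitions of $n$ with at most $p$ parts. Let $\lambda\in\Lambda$ have columns of lengths $k_1,\ldots,k_l$. Reading the columns one after the other, from top to bottom, identifies the tableaux of shape $\lambda$ with the words in $[p]^n$. With $\chi^1,\ldots,\chi^p$ the standard basis of $\C^p$, define
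\[
\omega_k:=\sum_{\sigma\in S_k}\sgn(\sigma)\,\chi^{\sigma(1)}\otimes\cdots\otimes\chi^{\sigma(k)},\qquad
e_\lambda:=\omega_{k_1}\otimes\cdots\otimes\omega_{k_l},
\]
and let $W_\lambda:=\A e_\lambda$. This space is $\A$-invariant, and it is spanned by the vectors $X^{\otimes n}e_\lambda$. The coordinate of $X^{\otimes k}\omega_k$ at a word $a$ is $\det(x_{a_i,j})_{i,j=1}^k$. So for every tableau $t$ of shape $\lambda$,
\begin{equation}\label{minors}
\sum_Dx^D(A_De_\lambda)(t)=(X^{\otimes n}e_\lambda)(t)=\prod_{c=1}^l\det\bigl(x_{t(i,c),j}\bigr)_{i,j=1}^{k_c}.
\end{equation}
For $t\in\sst{\lambda}{p}$, let $D(t)_{i,j}$ be the number of entries $i$ in row $j$ of $t$. The matrix $D(t)$ determines $t$. Put
\[
e_t:=A_{D(t)}e_\lambda\in W_\lambda .
\]
The next two lemmas give the two inequalities in (\ref{chain}).

\begin{lemma}\label{independent}
The vectors $e_t$, $t\in\sst{\lambda}{p}$, are linearly independent.
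\end{lemma}
\begin{proof}
Order the monomials $x^D$ by their exponents $D$. If $a_1<\cdots<a_k$, the leading term of $\det(x_{a_i,j})$ is $x_{a_1,1}\cdots x_{a_k,k}$. So for semistandard $t$ the leading term of (\ref{minors}) is $x^{D(t)}$. Therefore $e_t(t)=1$, and $e_{t'}(t)=0$ if $D(t')>D(t)$. The square matrix $(e_{t'}(t))_{t,t'}$ is thus triangular with unit diagonal.
\end{proof}

\begin{lemma}\label{onto}
The restriction map $\A\to\bigoplus_{\lambda\in\Lambda}\End(W_\lambda)$ is surjective.
\end{lemma}
\begin{proof}
Let $v\in W_\lambda$. By (\ref{minors}), $v(t)$ changes sign when two entries in a column of $t$ are interchanged. So if $v(t)\neq0$, each column of $t$ has distinct entries. A column of $k$ distinct entries has weight at most $(1,\ldots,1,0,\ldots,0)$, with $k$ ones. Adding over the columns gives $w(t)\leq\lambda$, with equality only if each column $c$ is a permutation of $1,\ldots,k_c$. On the latter tableaux, the sign rule makes $v$ proportional to $e_\lambda$. Since $I_\lambda$ is an orthogonal projection fixing $e_\lambda$, we obtain
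\[
I_\mu v=0\quad\text{for }\mu>\lambda,\qquad I_\lambda v=\frac{e_\lambda e_\lambda^\ast}{\|e_\lambda\|^2}\,v .
\]
Now let $B,C\in\A$. As $C^\ast\in\A$ maps each $W_\kappa$ into itself, the element $BI_\lambda C^\ast$ of $\A$ is zero on $W_\kappa$ for all $\kappa<\lambda$, and it acts on $W_\lambda$ as
\[
(Be_\lambda)(Ce_\lambda)^\ast/\|e_\lambda\|^2 .
\]
Here $Be_\lambda$ and $Ce_\lambda$ are arbitrary vectors of $W_\lambda$, so these maps span $\End(W_\lambda)$. Hence the action of an element of $\A$ on $W_\lambda$ can be changed at will without changing its action on any $W_\kappa$ with $\kappa<\lambda$. Doing this for the $\lambda\in\Lambda$ in increasing order, we reach any prescribed element of the direct sum.
\end{proof}

Let $M_\lambda$ be the integer matrix with columns $e_t$, $t\in\sst{\lambda}{p}$. By Lemma~\ref{independent}, $G_\lambda:=M_\lambda^\transp M_\lambda$ is positive definite. Gaussian elimination gives a rational triangular matrix $K_\lambda$ such that $\Delta_\lambda:=K_\lambda^\transp G_\lambda K_\lambda$ is diagonal with positive diagonal entries. Put $S_\lambda:=K_\lambda\Delta_\lambda^{-1/2}$, so that $M_\lambda S_\lambda$ has orthonormal columns.

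\begin{theorem}\label{full}
The $e_t$, $t\in\sst{\lambda}{p}$, form a basis of $W_\lambda$, and the map $\psi:=\bigoplus_{\lambda\in\Lambda}\psi_\lambda$ given by
\[
\psi_\lambda(A):=S_\lambda^\transp\,\bigl(e_t^\transp Ae_{t'}\bigr)_{t,t'\in\sst{\lambda}{p}}\,S_\lambda
\]
is a $\ast$-isomorphism from $\A$ onto $\bigoplus_{\lambda\in\Lambda}\mat{\sst{\lambda}{p}}{\C}$.
\end{theorem}
\begin{proof}
Lemmas \ref{onto}, \ref{independent} and \ref{count}, in this order, give the three steps of (\ref{chain}). So both inequalities are equalities. By the first, the restriction map of Lemma~\ref{onto} is bijective. By the second, the $e_t$ form a basis of $W_\lambda$ for every $\lambda$. Thus $\psi_\lambda(A)$ is the matrix of the restriction of $A$ to $W_\lambda$ in an orthonormal basis, namely the columns of $M_\lambda S_\lambda$. It follows that $\psi$ is bijective and respects products and conjugate transposes.
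\end{proof}

\subsection{Computing $\psi$}
Since $\omega_k^\transp X^{\otimes k}\omega_k=\sum_\sigma\sgn(\sigma)\det(x_{\sigma(i),j})_{i,j=1}^k=k!\det(x_{i,j})_{i,j=1}^k$, we have
\begin{equation}\label{P}
P_\lambda(X):=e_\lambda^\transp X^{\otimes n}e_\lambda=\prod_{c=1}^l k_c!\,\det(x_{i,j})_{i,j=1}^{k_c}.
\end{equation}
This is the polynomial $P_\lambda$ of \cite{Gijswijt}. One substitution in it produces the whole block.

\begin{theorem}\label{entries}
Let $Y=(y_{i,j})$ and $Z=(z_{i,j})$ be $p\times p$ matrices of variables. For all $t,t'\in\sst{\lambda}{p}$,
\begin{equation}\label{formula}
\sum_Dx^D\,e_t^\transp A_De_{t'}=e_t^\transp X^{\otimes n}e_{t'}=P_\lambda(Y^\transp XZ)\,[y^{D(t)}z^{D(t')}].
\end{equation}
In particular, $X=I$ gives the entries of $G_\lambda$.
\end{theorem}
\begin{proof}
We have $P_\lambda(Y^\transp XZ)=(Y^{\otimes n}e_\lambda)^\transp X^{\otimes n}(Z^{\otimes n}e_\lambda)$. By (\ref{AD}), the coefficient of $y^{D(t)}$ in $Y^{\otimes n}e_\lambda$ is $e_t$, and that of $z^{D(t')}$ in $Z^{\otimes n}e_\lambda$ is $e_{t'}$.
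\end{proof}

The following remarks are not needed for the proof of the main theorem.

\begin{remark}\label{triangular}
For semistandard $t$ the matrix $D(t)$ is lower triangular. By (\ref{minors}), every exponent $D$ occurring in $Y^{\otimes n}e_\lambda$ has column sums $\lambda$, so its diagonal is determined by its other entries. In (\ref{formula}) we may therefore take $Y$ and $Z$ lower triangular with unit diagonal, and omit the diagonal variables from the monomial.
\end{remark}

\begin{remark}
Our vectors $e_t$ are those of \cite{Gijswijt}, up to a renumbering of the tensor factors that does not affect the numbers $e_t^\transp Ae_{t'}$. The formula for these numbers in \cite[Theorem~7]{Gijswijt} is the Taylor expansion of (\ref{formula}). To see this, let $(\tau_{Y,Z}f)(X):=f(Y^\transp XZ)$, so that $\tau_{YY',ZZ'}=\tau_{Y,Z}\tau_{Y',Z'}$. For $i>j$, Taylor's formula gives $\tau_{I+yE_{i,j},I+zE_{i,j}}=\exp(y\,d_{i\to j})\exp(z\,d^\ast_{j\to i})$, where
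\[
d_{i\to j}:=\sum_k x_{i,k}\frac{\partial}{\partial x_{j,k}},\qquad d^\ast_{j\to i}:=\sum_k x_{k,i}\frac{\partial}{\partial x_{k,j}} .
\]
A matrix $Y$ as in Remark~\ref{triangular} equals $\prod_{j=1}^{p-1}\prod_{i>j}(I+y_{i,j}E_{i,j})$, with $j$ increasing from left to right, and likewise for $Z$. So (\ref{formula}) equals
\[
\Biggl(\prod_{j=1}^{p-1}\prod_{i>j}\frac{(d_{i\to j})^{D(t)_{i,j}}\,(d^\ast_{j\to i})^{D(t')_{i,j}}}{D(t)_{i,j}!\;D(t')_{i,j}!}\Biggr)P_\lambda .
\]
\end{remark}

\section{The general case}
Let $\B$ be a matrix $\ast$-algebra with basis $R_1,\ldots,R_s$, let $n\geq1$, and let $\A:=\stensor{\B}{n}$. Suppose that a block diagonalization (\ref{phi}) is given by the matrices $\phi_i(R_k)$. For $i\in[m]$ put
\[
X_i:=x_1\phi_i(R_1)+\cdots+x_s\phi_i(R_s),
\]
and let $Y_i,Z_i$ be $p_i\times p_i$ matrices of new variables, with monomials written $y_i^D$ and $z_i^D$.

Let $\bl=(\lambda^1,\ldots,\lambda^m)$ run over the tuples of partitions with $\sum_i|\lambda^i|=n$ in which $\lambda^i$ has at most $p_i$ parts. The objects attached to $\lambda^i$ are those of the previous section, with $|\lambda^i|$ and $p_i$ in place of $n$ and $p$. For the empty partition there is one tableau, and $P_\emptyset=S_\emptyset=1$. Put $\mathcal{T}_\bl:=\prod_i\sst{\lambda^i}{p_i}$ and $S_\bl:=\bigotimes_iS_{\lambda^i}$. Define linear maps $F_\bl:\A\to\mat{\mathcal{T}_\bl}{\C}$ by
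\begin{equation}\label{general}
F_\bl(R_\nu)_{t,t'}:=\Bigl(\prod_{i=1}^mP_{\lambda^i}(Y_i^\transp X_iZ_i)\Bigr)\Bigl[x^\nu\prod_{i=1}^my_i^{D(t_i)}z_i^{D(t'_i)}\Bigr].
\end{equation}

\begin{theorem}[Gijswijt]\label{main}
The map
\[
\Psi:\A\to\bigoplus_\bl\mat{\mathcal{T}_\bl}{\C},\qquad A\mapsto\bigoplus_\bl S_\bl^\transp F_\bl(A)S_\bl
\]
has the following properties.
\begin{enumerate}
\item[(i)] It is a $\ast$-isomorphism.
\item[(ii)] If the $\phi_i(R_k)$ are real, so are the $\Psi(R_\nu)$. If they are rational, then $\Psi(R_\nu)=\Delta^{-1/2}Q_\nu\Delta^{-1/2}$, where $Q_\nu$ is rational and $\Delta$ is a positive rational diagonal matrix independent of $\nu$.
\item[(iii)] All $\Psi(R_\nu)$ can be computed with a number of arithmetic operations and square roots that is polynomial in $n$ and $N:=\dim\A$. For rational input, $\Delta$ and the $Q_\nu$ can be computed in time polynomial in $n$, $N$ and the size of the input. As $N\leq(n+1)^{s-1}$, these bounds are polynomial in $n$ for fixed $\B$.
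\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put $\rho_\lambda(X):=\psi_\lambda(X^{\otimes|\lambda|})$. For $B=\sum_kx_kR_k$ we have $\phi_i(B)=X_i$, so (\ref{power}) and Theorem~\ref{entries} give
\begin{equation}\label{onpowers}
\Psi(B^{\otimes n})=\bigoplus_\bl\bigotimes_{i=1}^m\rho_{\lambda^i}(\phi_i(B)).
\end{equation}
The maps $\phi_i$ and $\rho_\lambda$ respect products and conjugate transposes. Hence $\Psi$ does so on the powers $B^{\otimes n}$, and therefore on their span $\A$.

By (\ref{power}), the matrix of a linear map $L$ in the basis $(R_\nu)$ consists of the coefficients of the entries of $L(B^{\otimes n})$. So $L$ is bijective if and only if these entries form a basis of the homogeneous polynomials of degree $n$ in $x$. Theorem~\ref{full}, taken in all degrees, thus says that the entries of all the $\rho_\lambda(X)$ form a basis of the polynomial ring in the entries of $X$. Since $\phi$ is bijective, the entries of $X_1,\ldots,X_m$ arise from $x_1,\ldots,x_s$ by an invertible linear change of variables. So the products $\prod_i\rho_{\lambda^i}(X_i)_{t_i,t'_i}$, for partitions $\lambda^i$ of all sizes, form a homogeneous basis of $\C[x_1,\ldots,x_s]$. Those of degree $n$ are exactly the entries of the blocks in (\ref{onpowers}). Hence $\Psi$ is bijective.

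(ii) The numbers (\ref{general}) are integer polynomials in the entries of the $\phi_i(R_k)$, and $S_\bl=(\bigotimes_iK_{\lambda^i})(\bigotimes_i\Delta_{\lambda^i})^{-1/2}$.

(iii) There are at most $N$ tuples $\bl$. For each of them, expand the product in (\ref{general}) one factor at a time. By (\ref{P}) it involves at most $n$ determinants. One of order $k$ is a sum of $k!$ products, and $k!\leq N$ because a generic determinant has $k!$ distinct monomials of degree $k\leq n$ in $k^2\leq s$ variables. Each of the three groups $x,y,z$ consists of $s=\sum_ip_i^2\leq N$ variables. Every intermediate polynomial is homogeneous of degree at most $n$ in each group, and so has at most $N^3$ terms. The matrices $G_{\lambda^i}$, of order at most $N$, are obtained from Theorem~\ref{entries} in the same way, and Gaussian elimination gives the $S_{\lambda^i}$. This bounds the number of operations.

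For rational input, multiply all $\phi_i(R_k)$ by a common denominator $q$, which multiplies (\ref{general}) by $q^n$. If the resulting integers have absolute value at most $h$, then all coefficients in the expansions have absolute value at most $(n!)^2(s^2h)^n$, and hence polynomial size. Finally, Gaussian elimination on a rational matrix takes polynomial time \cite{Edmonds}.
\end{proof}

\begin{remark}
The $S_\bl$ are invertible. So $\bigoplus_\bl F_\bl$ is also a linear bijection, and $A$ is positive semidefinite if and only if all $F_\bl(A)$ are. As noted in \cite{Gijswijt}, this is all that a semidefinite program needs, and it involves no square roots.
\end{remark}

\section{Examples from coding theory}

\subsection*{Terwilliger algebra of the binary Hamming scheme}
Let $\B=\mat{2}{\C}$ and $\lambda=(n-k,k)$. A semistandard tableau of this shape is determined by its number $i\in\{k,\ldots,n-k\}$ of entries $2$, of which $i-k$ lie in the first row. Following Remark~\ref{triangular}, take $Y=\bigl(\begin{smallmatrix}1&0\\y&1\end{smallmatrix}\bigr)$ and $Z=\bigl(\begin{smallmatrix}1&0\\z&1\end{smallmatrix}\bigr)$. Then
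\begin{equation}\label{binary}
P_\lambda(Y^\transp XZ)=2^k(\det X)^k(x_{1,1}+yx_{2,1}+zx_{1,2}+yzx_{2,2})^{n-2k}.
\end{equation}
For $X=I$ this is $2^k(1+yz)^{n-2k}$, so $G_\lambda$ is diagonal with entries $2^k\binom{n-2k}{i-k}$.

Let $A_{i,j}^r:=A_D$ for $D=\bigl(\begin{smallmatrix}n-i-j+r&j-r\\i-r&r\end{smallmatrix}\bigr)$. In (\ref{binary}), the monomial $x^D$ occurs only together with $y^{i-k}z^{j-k}$. To find its coefficient $2^k\beta_{i,j,k}^r$ we may put $x_{2,2}=x$ and the other entries of $X$ equal to $1$:
\begin{align*}
\beta_{i,j,k}^r&=(x-1)^k\bigl((1+y)(1+z)+(x-1)yz\bigr)^{n-2k}\,[x^ry^{i-k}z^{j-k}]\\
&=\sum_{u=k}^{n-k}(-1)^{u-r}\binom{u}{r}\binom{n-2k}{u-k}\binom{n-k-u}{i-u}\binom{n-k-u}{j-u}.
\end{align*}
So for $k\leq i,j\leq n-k$, block $k$ of $\psi(A_{i,j}^r)$ has the entry
\[
\tbinom{n-2k}{i-k}^{-1/2}\tbinom{n-2k}{j-k}^{-1/2}\beta_{i,j,k}^r
\]
in position $(i,j)$, and all other entries of $\psi(A_{i,j}^r)$ vanish. This is Schrijver's block diagonalization \cite{Schrijver}, with his expression for $\beta_{i,j,k}^r$.

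\subsection*{Terwilliger algebra of the nonbinary Hamming scheme}
Let $q\geq3$. The general element of $\B$ is now the $q\times q$ matrix with $x_1$ in the top left corner, $x_2$ in the rest of the first row, $x_3$ in the rest of the first column, $x_4$ on the rest of the diagonal, and $x_5$ elsewhere. Put $\xi:=x_4+(q-2)x_5$. Restricting to the span of $\chi^1$ and $(\chi^2+\cdots+\chi^q)/\sqrt{q-1}$, and to its orthogonal complement, gives
\[
X_1=\begin{pmatrix}x_1&\sqrt{q-1}\,x_2\\ \sqrt{q-1}\,x_3&\xi\end{pmatrix},\qquad X_2=(x_4-x_5).
\]
The algebra $\stensor{\B}{n}$, first block diagonalized in \cite{GST}, has one block for each $\bl=((n-w-k,k),(w))$ with $w,k\geq0$ and $w+2k\leq n$. For $k\leq i,j\leq n-w-k$, the entry $F_\bl(R_\nu)_{i,j}$ is the coefficient of $x^\nu y^{i-k}z^{j-k}$ in
\[
2^k(x_4-x_5)^w\bigl(x_1\xi-(q-1)x_2x_3\bigr)^k\bigl(x_1+\sqrt{q-1}\,(yx_3+zx_2)+yz\xi\bigr)^{n-w-2k},
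\]
and $S_\bl$ is diagonal with entries $\bigl(2^k\binom{n-w-2k}{i-k}\bigr)^{-1/2}$.

\begin{thebibliography}{99}
\bibitem{BP} B.~Bergh and M.~Parentin, Permutation invariant optimization problems in quantum information theory: a framework for channel fidelity and beyond, arXiv:2604.27040 (2026).
\bibitem{Edmonds} J.~Edmonds, Systems of distinct representatives and linear algebra, \emph{J. Res. Nat. Bur. Standards} 71B (1967), 241--245.
\bibitem{Fomin} S.~Fomin, Schur operators and Knuth correspondences, \emph{J. Combin. Theory Ser. A} 72 (1995), 277--292.
\bibitem{Fulton} W.~Fulton, \emph{Young Tableaux}, Cambridge University Press, 1997.
\bibitem{Gessel} I.~M. Gessel, Counting paths in Young's lattice, \emph{J. Statist. Plann. Inference} 34 (1993), 125--134.
\bibitem{Gijswijt} D.~Gijswijt, Block diagonalization for algebra's associated with block codes, arXiv:0910.4515 (2009).
\bibitem{GST} D.~Gijswijt, A.~Schrijver and H.~Tanaka, New upper bounds for nonbinary codes based on the Terwilliger algebra and semidefinite programming, \emph{J. Combin. Theory Ser. A} 113 (2006), 1719--1731.
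\bibitem{Green} J.~A. Green, \emph{Polynomial Representations of $\mathrm{GL}_n$}, Lecture Notes in Mathematics 830, Springer, 1980.
\bibitem{Codet} J.~A. Green, Combinatorics and the Schur algebra, \emph{J. Pure Appl. Algebra} 88 (1993), 89--106.
\bibitem{Knuth} D.~E. Knuth, Permutations, matrices, and generalized Young tableaux, \emph{Pacific J. Math.} 34 (1970), 709--727.
\bibitem{KZ} G.~Kossmann and J.~A. Zeiss, Fixed points in de Finetti hierarchies, arXiv:2607.23689 (2026).
\bibitem{LPS} B.~Litjens, S.~Polak and A.~Schrijver, Semidefinite bounds for nonbinary codes based on quadruples, \emph{Des. Codes Cryptogr.} 84 (2017), 87--100; arXiv:1602.02531.
\bibitem{Polak} S.~C. Polak, \emph{New Methods in Coding Theory: Error-Correcting Codes and the Shannon Capacity}, PhD thesis, University of Amsterdam, 2019; arXiv:2005.02945.
\bibitem{Sagan} B.~E. Sagan, \emph{The Symmetric Group}, 2nd ed., Graduate Texts in Mathematics 203, Springer, 2001.
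\bibitem{Schrijver} A.~Schrijver, New code upper bounds from the Terwilliger algebra and semidefinite programming, \emph{IEEE Trans. Inform. Theory} 51 (2005), 2859--2866.
\bibitem{Swan} R.~G. Swan, On the straightening law for minors of a matrix, arXiv:1605.06696 (2016).
\bibitem{Zhelobenko} D.~P. Zhelobenko, \emph{Compact Lie Groups and their Representations}, American Mathematical Society, 1973.
\end{thebibliography}

\end{document}
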